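# How Much Contamination Can the Validity Test of the Michaelis–Menten Model Withstand?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jana and Ghosh test the validity of the Michaelis–Menten model by asking whether the minimum density power divergence estimator of the Michaelis constant is significantly positive. We determine how large a spurious constant can be produced by a proportion $\epsilon$ of contaminated responses. For every design, we obtain the maximum bias up to a replacement of $\epsilon$ by $\epsilon+O(\epsilon^2)$, together with matching bounds for the test statistic. For uniformly spread concentrations, the maximum bias has exact order $\epsilon e^{-\tau/\epsilon}$, with an explicit constant $\tau$. The influence functions of all orders therefore vanish, although the bias does not. The test breaks down at the sharp threshold $\epsilon=\tau/\log n$, and $\tau<1.034$ for every tuning parameter and every signal-to-noise ratio. In contrast, a sign test keeps its level under a fixed proportion of contamination and attains the optimal detection rate.

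## 1 Introduction

Measurements of an enzyme-catalyzed reaction are commonly summarized by the Michaelis–Menten (MM) model

$$
y_i=\mu(x_i,\boldsymbol\beta)+e_i,\qquad \mu(x,\boldsymbol\beta)=\frac{\beta_1x}{\beta_2+x},\qquad i=1,\dots,n. \tag{1}
$$

Here $x_i$ is a substrate concentration, $y_i$ is a reaction velocity, and the errors are independent $\mathcal N(0,\sigma^2)$. Since such data often contain outliers, Jana and Ghosh [10] fit (1) by the minimum density power divergence estimator (MDPDE) of [1, 6]. They check the validity of the model by a Wald-type test of

$$
H_0:\beta_2=0\quad\text{against}\quad H_1:\beta_2>0. \tag{2}
$$

How large a Michaelis constant $\beta_2$ can a proportion $\epsilon$ of bad responses create under $H_0$, and how large can $\epsilon$ be before the test declares it significant?

In a regular model, influence functions give answers of order $\epsilon$ and $n^{-1/2}$, respectively; see, e.g., [9]. However, at $\beta_2=0$ the derivative of the mean in $\beta_2$ is $-\beta_1/x$. The two simulation designs of [10] use uniformly distributed and equally spaced concentrations. Under the first, this derivative is not integrable. Under the second, the leverage of the lowest concentration tends to $6/\pi^2$. So the regularity conditions (R1)–(R2) of [10] do not cover (2) for either design.

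Several earlier works are related to our question. Maximum bias curves in linear regression were derived by Martin et al. [14] and Berrendero and Zamar [2], with the covariates also subject to contamination. He et al. [7] and Mizera and Müller [15] studied how a clean design affects the breakdown point. Jana et al. [11] gave lower bounds for the breakdown point of the MDPDE in non-linear regression, with an illustration for the MM model. The contamination needed to reverse the decision of a test was studied by He et al. [8], and recently by Ke and Avella Medina [12] for location and scale M-estimators. The closest work is that of Diakonikolas et al. [5], who use the same contamination scheme as we do, in linear regression. They show that extreme covariates permit consistent estimation at a fixed $\epsilon$, and that heavier design tails improve the minimax rate. To our knowledge, neither an exponentially small maximum bias nor a sharp logarithmic threshold has been obtained in this literature.

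In this paper we answer both questions for every design, with constants that are uniform in how close the concentrations come to zero. For the uniform design, the answers are $\epsilon e^{-\tau/\epsilon}$ and $\tau/\log n$. This design is critical. Among power-law designs, those with more mass near zero give no bias at all for small $\epsilon$, while those with less give a bias of polynomial size.

Section 2 treats the maximum bias, and Section 3 treats the estimator and the test in large samples. Section 4 applies these results to particular designs. Section 5 gives a test that withstands a fixed proportion of contamination, and Section 6 concludes. Background material and all proofs are in the appendices.

## 2 Maximum bias of the MDPDE under general designs

### 2.1 The MDPDE under contamination

Let the pairs $(x_i,y_i)$ be independent. The concentrations may be fixed or random, and after a change of units they lie in $(0,1]$. The average $F$ of their distributions is called the *design*. We write $Ff=\int f\,dF$, and likewise for other measures.

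By equivariance, we take the true parameter to be $(\beta_1,\beta_2,\sigma)=(\lambda,K_0,1)$, where $\lambda>0$ is the signal-to-noise ratio. The responses follow

$$
y_i\mid x_i\ \sim\ (1-\epsilon)\,\mathcal N\!\Big(\frac{\lambda x_i}{K_0+x_i},\,1\Big)+\epsilon\,Q_i(\cdot\mid x_i), \tag{3}
$$

with arbitrary contaminating distributions $Q_i$.

Fix a tuning parameter $\alpha>0$, and put $w(z)=e^{-\alpha z^2/2}$ and $c_\alpha=\alpha(1+\alpha)^{-3/2}$. The objective function of [10] is a negative multiple of

$$
L_P(\boldsymbol\beta,\sigma)=\sigma^{-\alpha}\Big[P\,w\Big(\frac{y-\mu(x,\boldsymbol\beta)}{\sigma}\Big)-c_\alpha\Big],\qquad \beta_1\in\mathbb R,\ \ \beta_2\ge0,\ \ \sigma>0. \tag{4}
$$

The MDPDE $(\widehat\beta_1,\widehat\beta_2,\widehat\sigma)$ is any global maximizer of (4) when $P$ is the empirical distribution $\mathbb P_n$. The corresponding functional is obtained when $P$ is the average distribution of the pairs. The *maximum bias* $B_F(\epsilon)$ is the supremum of the $\beta_2$-component of this functional, over all maximizers and all $Q_i$, when $K_0=0$.

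We need only one condition on the design.

**(D)** $\operatorname{Var}_F(x)\ge\delta$, for a fixed $\delta>0$.

The positive constants $c$, $C$, $\epsilon_0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\alpha,\lambda,\delta$, and on the quantities $\eta$ and $r$ where these occur.

### 2.2 A formula for the maximum bias

Writing $K$ for a value of $\beta_2$, define

$$
u_K(x)=\frac K{K+x},\qquad h_K=\frac{u_K-Fu_K}{1-Fu_K}.
$$

An MM curve with constant $K$ and average height $\ell$ is then $\ell(1-h_K)$. Also let

$$
\rho(s)=\frac1{\sqrt{1+\alpha}}\Big[1-\exp\Big(-\frac{\alpha\lambda^2s^2}{2(1+\alpha)}\Big)\Big],\qquad \kappa=\lambda\sqrt{\alpha/e},
$$

$$
J(K)=F\rho(h_K),\qquad M(K)=\kappa\,F|h_K|.
$$

Here $J(K)$ is what the clean data lose in (4) when the flat curve is bent to have constant $K$. To first order, $\epsilon M(K)$ is the most that the outliers can gain. Finally, put

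$$
\mathcal E(K)=\sup_{0\le K'<K}\frac{J(K)-J(K')}{(1-K'/K)\,M(K)},\qquad b_F(\epsilon)=\sup\{K>0:\mathcal E(K)\le\epsilon\},
$$

with $\sup\emptyset=0$.

**Theorem 2.1.** *There are $\epsilon_0$ and $C$ such that, for every design satisfying (D) and every $\epsilon\le\epsilon_0$, the functional exists under each contamination of $H_0$, and*

$$
b_F(\epsilon-C\epsilon^2)\ \le\ B_F(\epsilon)\ \le\ b_F(\epsilon+C\epsilon^2).
$$

**Remark 2.1.** The lower bound is attained with the contaminations

$$
Q^K(\cdot\mid x)=\text{point mass at }\ \lambda-\alpha^{-1/2}\operatorname{sgn}h_K(x). \tag{5}
$$

These outliers lie only $\alpha^{-1/2}$ standard deviations from the true curve, below it at low concentrations and above it elsewhere. They differ from the outliers in the level simulations of [10].

## 3 The Wald-type test under general designs

The statistic proposed in [10] for testing (2) is

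$$
\widetilde W_{n,\alpha}=\frac{\widehat\beta_2}{\sqrt{v_{1\alpha}\widehat\sigma^2s_{22}}},\qquad v_{1\alpha}=\Big(1+\frac{\alpha^2}{1+2\alpha}\Big)^{3/2}.
$$

Here $s_{22}$ is the $(2,2)$ entry of $\{\sum_i\nabla_{\boldsymbol\beta}\mu(x_i,\widehat{\boldsymbol\beta})\nabla_{\boldsymbol\beta}\mu(x_i,\widehat{\boldsymbol\beta})^T\}^{-1}$. Since $1/s_{22}$ is a residual sum of squares,

$$
\widetilde W_{n,\alpha}^2=\frac{n\widehat\beta_1^2}{v_{1\alpha}\widehat\sigma^2}\ \min_{0\le z\le1}\mathbb P_n\big\{(1-u_{\widehat\beta_2})^2(u_{\widehat\beta_2}-z)^2\big\}. \tag{6}
$$

We use (6) as the definition if the matrix is singular. The worst-case size of the statistic is governed by

$$
I_F(\epsilon)=\sup\{J(K):K\ge0,\ J(K)\le\epsilon M(K)\}.
$$

In the next theorem, $F$, $\epsilon$, $K_0$ and the $Q_i$ may all depend on $n$.

**Theorem 3.1.** *Fix $\eta\in(0,1)$. There are $\epsilon_0,c,C$ with the following property. Suppose that (D) holds, $\epsilon\le\epsilon_0$ and $J(K_0)\le\epsilon_0$. Then, with probability tending to one, the MDPDE exists and the following bounds hold, where $R_n=CJ(K_0)+O_P(1/n)$.*

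*(i) For every contamination, $J(\widehat\beta_2)\le I_F((1+\eta)\epsilon)+R_n$.*

*(ii) For some contamination of the form (5), $J(\widehat\beta_2)\ge c\,I_F((1-\eta)\epsilon)-R_n$.*

*(iii) For every contamination, $cJ(\widehat\beta_2)-R_n\le n^{-1}\widetilde W_{n,\alpha}^2\le CJ(\widehat\beta_2)+R_n$.*

Under $H_0$, this gives two regimes. If $nI_F((1+\eta)\epsilon)$ is bounded, then $\widetilde W_{n,\alpha}=O_P(1)$ along every sequence of contaminations. A constant critical value then secures any prescribed asymptotic level over all of (3). If $nI_F((1-\eta)\epsilon)\to\infty$, then the worst-case level tends to one for every constant critical value. In that case we say that the test *breaks down*.

## 4 Application to particular designs

### 4.1 Uniform and equally spaced concentrations

Rescaling the concentrations does not change $\widetilde W_{n,\alpha}$. The designs in Setups 1 and 2 of [10] therefore correspond to $x_i=i/n$ and to independent Uniform$(0,1)$ concentrations. Define

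$$
\tau=\frac{\sqrt e}{2(1+\alpha)}\int_0^{\lambda\sqrt{\alpha/(1+\alpha)}}\frac{1-e^{-z^2/2}}{z^2}\,dz. \tag{7}
$$

**Theorem 4.1.** *For the uniform design,*

$$
B_F(\epsilon)\asymp\epsilon\,e^{-\tau/\epsilon}\qquad\text{as }\epsilon\to0.
$$

*Further, let the concentrations be independent and uniform, or equally spaced. Let $K_0=K_{0,n}\to0$ and $N_n=\min(n,1/K_0)$, so that $N_n=n$ under $H_0$.*

*(i) If $\limsup\epsilon_n\log N_n<\tau$, then $\widehat\beta_2=O_P(1/N_n)$ for every contamination. Under $H_0$, also $\widetilde W_{n,\alpha}=O_P(1)$.*

*(ii) If $\liminf\epsilon_n\log N_n>\tau$, then $N_n\widehat\beta_2\to\infty$ in probability for some contamination. Under $H_0$, also $\widetilde W_{n,\alpha}\to\infty$ in probability.*

Thus the test breaks down at $\tau n/\log n$ randomly located outliers, compared with order $\sqrt n$ in a regular problem. The bias is $o(\epsilon^k)$ for every $k$, so no influence function of any order detects it. Nevertheless, every fixed $\epsilon>0$ breaks the test.

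The threshold also matters under the alternative. However large the sample, a small true constant $K_0$ can be overestimated by a diverging factor once $\epsilon\log(1/K_0)$ stays above a number exceeding $\tau$.

**Remark 4.1.** The integrand in (7) has integral $\sqrt{\pi/2}$ over $(0,\infty)$. Hence

$$
\tau<\frac{\sqrt{\pi e/8}}{1+\alpha}<\frac{1.034}{1+\alpha}.
$$

Neither tuning nor more precise measurement removes the threshold. At $\lambda=20$, the value in the level simulations of [10], formula (7) gives the following values.

| $\alpha$ | 0.05 | 0.1 | 0.3 | 0.5 | 1 |
|---|---|---|---|---|---|
| $\tau$ | 0.804 | 0.815 | 0.729 | 0.641 | 0.487 |

So the larger values of $\alpha$, usually regarded as more robust, break down earlier.

### 4.2 Power-law designs

Now let the concentrations be independent with distribution function $F(t)=t^r$ on $(0,1]$. Put

$$
A_r=r\int_0^\infty\rho\Big(\frac1{1+t}\Big)t^{r-1}dt\quad(r<2),\qquad \chi(x)=\frac1x-\frac r{r-1}\quad(r>1).
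$$

**Theorem 4.2.** *(i) If $0<r<1$, then for all $\epsilon\le\epsilon_0$ we have $B_F(\epsilon)=0$, and $\widetilde W_{n,\alpha}=O_P(1)$ under every contamination of $H_0$.*

*(ii) If $r>1$, then as $\epsilon\to0$ the maximum bias is asymptotically equivalent to the entry in the table below. Under $H_0$, $\widetilde W_{n,\alpha}=O_P(1)$ for every contamination if $\epsilon_n=O(\epsilon_n^*)$, and the test breaks down if $\epsilon_n/\epsilon_n^*\to\infty$.*

| Design | $B_F(\epsilon)$ | $\epsilon_n^*$ |
|---|---|---|
| $1<r<2$ | $\{\kappa\epsilon F\lvert\chi\rvert/(rA_r)\}^{1/(r-1)}$ | $n^{-(r-1)/r}$ |
| $r=2$ | $\kappa\epsilon/\{2\rho''(0)\log(1/\epsilon)\}$ | $\sqrt{(\log n)/n}$ |
| $r>2$ | $\kappa\epsilon F\lvert\chi\rvert/\{\rho''(0)F\chi^2\}$ | $n^{-1/2}$ |

Only the last row shows the regular behavior.

**Remark 4.2.** Consider the Hill curve $\beta_1x^H/(\beta_2+x^H)$, with known $H$ and uniform concentrations. It is an MM curve in $x^H$, with $r=1/H$. The bias at $\beta_2=0$ therefore vanishes for small $\epsilon$ when $H>1$, and has polynomial size when $H<1$. The MM model is the critical case between positive and negative cooperativity.

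## 5 A test that withstands a fixed proportion of contamination

The threshold $\tau/\log n$ is not intrinsic to the testing problem (2). Following the principle of [5], one should rely on the extreme covariates. We do so by combining paired signs, as in Cox and Stuart [4], with a mixture martingale of Robbins [17].

Let $y_{[1]},\dots,y_{[n]}$ be the responses ordered by concentration, with ties broken by index. Given $\epsilon\in(0,1)$, put $\pi_0=1-(1-\epsilon)^2/2$ and

$$
S_k=\sum_{j=1}^k\mathbf 1\{y_{[j]}<y_{[n+1-j]}\},\qquad 
E_k=\frac1{1-\pi_0}\int_{\pi_0}^1\Big(\frac p{\pi_0}\Big)^{S_k}\Big(\frac{1-p}{1-\pi_0}\Big)^{k-S_k}dp.
$$

Reject $H_0$ at level $\gamma$ if $\max_{k\le n/2}E_k\ge1/\gamma$.

**Proposition 5.1.** *(i) The level is at most $\gamma$ for every $n$, every design and every contamination in (3).*

*For the remaining parts, fix $\epsilon$ and $r>0$. Let the $x_i$ be as in Section 4.2, or let $x_i=(i/n)^{1/r}$, and let $K_0\to0$.*

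*(ii) Suppose that $(1-\epsilon)^2\{\Phi(\lambda/\sqrt2)+\frac12\}>1$, where $\Phi$ is the standard normal distribution function. If $nK_0^r\to\infty$, the power tends to one under every contamination.*

*(iii) If $nK_0^r\to0$, every test of level $\gamma$ over (3) has worst-case power at most $\gamma+o(1)$. For $r<2$, this holds even without contamination.*

For the uniform design and $\lambda=20$, the sign test thus attains the clean-data detection rate $1/n$ under 18% contamination.

Enlarging the critical value does not give the Wald-type test this property. For fixed $\epsilon>0$ and $r\ge1$, Theorem 3.1 shows that a valid non-random critical value must be at least of order $\sqrt n$. The same theorem gives $\widetilde W_{n,\alpha}=o_P(\sqrt n)$ on pure data whenever $K_0\to0$.

## 6 Concluding remarks

The robustness of the MDPDE near $\beta_2=0$ is determined by two explicit integrals over the design, $J$ and $M$. For uniformly spread concentrations they differ by a logarithmic factor. This produces both the bias $\epsilon e^{-\tau/\epsilon}$ and the threshold $\tau/\log n$.

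Our results concern the global optimizer over $\beta_2\ge0$, with correctly recorded concentrations, and the constant $\epsilon_0$ is not explicit. Below the threshold we prove that the statistic is tight. We do not identify its limit distribution, and we do not claim that the normal quantile is the correct critical value there.

## Appendix A. Some background concepts

We use the following maximal inequality [16, Section 7]; see also [18, Theorem 2.14.1] for identically distributed observations. Let the observations be independent with average distribution $P$, and let $\mathcal F$ be a pointwise separable class with envelope $H$. Suppose that, for every finitely supported probability measure $m$ and every $s\in(0,1]$, the class is covered by $As^{-v}$ balls of $L^2(m)$-radius $s\|H\|_{L^2(m)}$. Then

$$
E\sup_{f\in\mathcal F}|(\mathbb P_n-P)f|\le C(A,v)\,(PH^2/n)^{1/2}. \tag{8}
$$

The covering condition holds for VC-subgraph classes [18, Theorem 2.6.7]. The subgraphs of $(y-\mu(x,\boldsymbol\beta))^2/\sigma^2$ are positivity sets of polynomials of degree at most four in three variables. These functions therefore form a VC-subgraph class, and so do their images under a fixed monotone map [18, Lemmas 2.6.15 and 2.6.18]. Hence

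$$
\sup_{\boldsymbol\beta,\sigma}\Big|(\mathbb P_n-P)\,w\Big(\frac{y-\mu(x,\boldsymbol\beta)}\sigma\Big)\Big|=O_P(n^{-1/2}). \tag{9}
$$

## Appendix B. Proof of theorems

### B.1 Four lemmas

We use the notation

$$
m_j(K)=Fu_K^j,\qquad a_K=1-u_K,\qquad p_K=Fa_K,\qquad U_K=u_K+m_1(K),
$$

$$
\Gamma(K)=\min_{0\le z\le1}F\{a_K^2(u_K-z)^2\}.
$$

Note that $K/(1+K)\le m_1(K)$, $m_1^2\le m_2\le m_1$, $FU_K^2\le4m_2(K)$ and $\Gamma\le m_2$. For $0\le K'<K$ we write $\omega=1-K'/K$. Direct calculation gives

$$
u_{K'}=(1-\omega)u_K+\omega\,u_Ku_{K'}. \tag{10}
$$

**Lemma B.1.** *Assume (D).*

*(a) For all $K\ge0$, we have $Fh_K=0$, $x\le1-h_K(x)\le1/\delta$ and $|h_K|\le CU_K$. Moreover, $M(K)\asymp m_1(K)$ and $J(K)\asymp Fh_K^2\asymp m_2(K)$.*

*(b) For $0\le K'<K\le1$,*

$$
|h_K-h_{K'}|\le C(U_K-U_{K'})\le C\omega U_K,\qquad F|h_K-h_{K'}-\omega h_K|\le C\omega\,m_2(K).
$$

*(c) For $0\le K'<K$, we have $m_1(K')/m_1(K)\le2\{m_2(K')/m_2(K)\}^{1/2}$.*

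*(d) For $K\le1/2$, we have $F(h_{2K}-h_K)^2\le C\,\Gamma(K)$.*

*Proof.* (a) We have $x/(1+K)\le a_K(x)\le1/(1+K)$ and $Fx\ge Fx^2\ge\delta$. Thus $\delta/(1+K)\le p_K\le1/(1+K)$, which gives the bounds on $1-h_K=a_K/p_K$. The bound $|h_K|\le CU_K$ follows from $p_K\ge\delta/2$ when $K\le1$, and from $U_K\ge1$ when $K>1$. This proves the upper bounds on $F|h_K|$ and $Fh_K^2$.

For the lower bounds, observe that

$$
|h_K(x)-h_K(x')|=\frac{u_K(x)|x-x'|}{(K+x')p_K}\ge u_K(x)|x-x'|.
$$

Also $\int|x-x'|\,dF(x')\ge\int(x-x')^2dF(x')\ge\delta$. Integrating the displayed inequality and its square gives $2F|h_K|\ge\delta m_1$ and $2Fh_K^2\ge\delta m_2$. Finally, $\rho(s)\asymp s^2$ for $|s|\le1/\delta$.

(b) The first claim follows from

$$
h_K-h_{K'}=\frac{u_K-u_{K'}}{p_{K'}}-\frac{a_K\{m_1(K)-m_1(K')\}}{p_Kp_{K'}}
$$

and $0\le u_K-u_{K'}\le\omega u_K$. For the second, subtract from (10) its $F$-mean to get

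$$
p_{K'}\{h_{K'}-(1-\omega)h_K\}=-(1-\omega)(p_{K'}-p_K)h_K+\omega\{u_Ku_{K'}-F(u_Ku_{K'})\}.
$$

Now use $0\le p_{K'}-p_K\le\omega m_1(K)$, $F|h_K|\le Cm_1(K)$ and $F(u_Ku_{K'})\le m_2(K)$.

(c) Put $s=\{m_2(K')/m_2(K)\}^{1/2}$. By (10), $u_{K'}\ge(1-\omega)u_K$, so $1-\omega\le s$. Integrating (10) and using the Cauchy–Schwarz inequality gives $m_1(K')\le s\,m_1(K)+s\,m_2(K)\le2s\,m_1(K)$.

(d) Since $a_K=a_{2K}(1+u_K)$, we have

$$
h_{2K}-h_K=a_{2K}(u_K-\bar z)/p_K,\qquad \bar z=F(a_{2K}u_K)/p_{2K}.
$$

For any $z$, we have $|\bar z-z|\le F(a_{2K}|u_K-z|)/p_{2K}$. The claim follows because $a_{2K}\le a_K$ and $p_K\ge p_{2K}\ge\delta/2$. ∎

From now on we reparametrize by $K=\beta_2$ and $\nu=(\ell,\sigma)$, where $\ell=\beta_1p_K$. Then $L_P(\nu,K)=P\phi(\nu,h_K(x),y)$, with

$$
\phi(\nu,s,y)=\sigma^{-\alpha}\Big[w\Big(\frac{y-\ell+\ell s}\sigma\Big)-c_\alpha\Big].
$$

Let $\nu_0=(\lambda,1)$, and let $\mathcal V$ be the closed disc of radius $1/2$ about $\nu_0$. For $\nu\in\mathcal V$ and $|s|\le1/\delta$, each derivative of $\phi$ in $(\nu,s)$ is bounded uniformly in $y$.

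Put $P_0=F\otimes\mathcal N(\lambda,1)$ and $d^2(\nu,K)=|\nu-\nu_0|^2+m_2(K)$. For a probability measure $P$ on $(0,1]\times\mathbb R$, define

$$
\Delta(P)=\sup_{\boldsymbol\beta,\sigma}\big|(P-P_0)\,w\{(y-\mu(x,\boldsymbol\beta))/\sigma\}\big|.
$$

**Lemma B.2.** *(a) For $\nu$ in a fixed compact subset of $\mathbb R\times(0,\infty)$ and all $K\ge0$,*

$$
L_{P_0}(\nu_0,0)-L_{P_0}(\nu,K)\ge c\,d^2(\nu,K),
$$

*where $c$ may also depend on the compact set.*

*(b) If $\Delta(P)$ is below a sufficiently small constant, then $L_P$ attains its maximum, and every maximizer satisfies $d^2\le C\Delta(P)$.*

*Proof.* (a) We have $L_{P_0}(\nu,K)=F\,G(\ell(1-h_K),\sigma)$, where

$$
G(t,\sigma)=\sigma^{-\alpha}\Big[\frac\sigma{\sqrt{\sigma^2+\alpha}}\exp\Big(-\frac{\alpha(t-\lambda)^2}{2(\sigma^2+\alpha)}\Big)-c_\alpha\Big].
$$

Let $g=G(\lambda,1)=(1+\alpha)^{-3/2}$. The difference $g-G(t,\sigma)$ is a fixed positive multiple of the density power divergence between $\mathcal N(\lambda,1)$ and $\mathcal N(t,\sigma^2)$. It is positive except at $(\lambda,1)$, where its Hessian is positive definite. On compact sets it is therefore at least $c\{(t-\lambda)^2+(\sigma-1)^2\}$. Since $Fh_K^2$ is bounded,

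$$
F\{\ell(1-h_K)-\lambda\}^2=(\ell-\lambda)^2+\ell^2Fh_K^2\ge c\{(\ell-\lambda)^2+Fh_K^2\}.
$$

Lemma B.1(a) completes the proof of (a).

(b) Write $\Delta=\Delta(P)$, and consider the set $\mathcal S$ on which $L_P\ge L_P(\nu_0,0)$. On this set, $L_P\ge g-\Delta\ge g/2$. As $L_P\le\sigma^{-\alpha}$, the scale $\sigma$ is bounded above on $\mathcal S$. Positivity of $L_P$ requires $\sigma/\sqrt\alpha+\Delta>c_\alpha$, so $\sigma$ is also bounded away from zero. Consequently $L_{P_0}\ge g-C\Delta$ on $\mathcal S$.

The set $\{x\ge\delta/2\}$ has $F$-mass at least $\delta/2$, and on it $|\ell(1-h_K)|\ge|\ell|\delta/2$. If $|\ell|$ exceeded a large constant, we would have $G\le0$ on this set. This would give $L_{P_0}\le(1-\delta/2)g$, which is impossible for small $\Delta$.

Thus (a) applies on $\mathcal S$ and gives $d^2\le C\Delta$. In particular $K\le1$ there. So $\mathcal S$ is compact, and the continuous function $L_P$ attains its maximum. ∎

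Under a contamination of $H_0$, the average distribution of the pairs has the form

$$
P(dx,dy)=F(dx)\{(1-\epsilon)\mathcal N(\lambda,1)+\epsilon Q(\cdot\mid x)\}(dy). \tag{11}
$$

Define $q_\nu(x)=\int\partial_s\phi(\nu,0,y)\,Q(dy\mid x)$. We have $\partial_s\phi(\nu_0,0,y)=\lambda w'(y-\lambda)$, and the odd function $w'$ has its maximum $\sqrt{\alpha/e}$ at $-\alpha^{-1/2}$. Hence, for $\nu\in\mathcal V$,

$$
|q_{\nu_0}|\le\kappa,\qquad |q_\nu-q_{\nu_0}|\le C|\nu-\nu_0|,\qquad q_{\nu_0}=\kappa\operatorname{sgn}h_K\ \text{ if }Q=Q^K. \tag{12}
$$

**Lemma B.3.** *For $P$ as in (11), $\nu\in\mathcal V$ and $0\le K'<K\le1$,*

$$
L_P(\nu,K)-L_P(\nu,K')=-\{J(K)-J(K')\}+\epsilon\omega F(q_\nu h_K)+O\big(\omega(|\nu-\nu_0|+\epsilon)J(K)\big).
$$

*Proof.* By Lemma B.1(a) and (b),

$$
F\{|h_K-h_{K'}|(|h_K|+|h_{K'}|)\}\le C\omega J(K). \tag{13}
$$

For the clean part, put $\Psi(s)=(1-\epsilon)G(\ell-\ell s,\sigma)+\rho(s)$. Since $G(\lambda-\lambda s,1)=g-\rho(s)$, we have $|\Psi''|\le C(|\nu-\nu_0|+\epsilon)$ for $|s|\le1/\delta$. Since $F(h_K-h_{K'})=0$,

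$$
F\{\Psi(h_K)-\Psi(h_{K'})\}=F\{\Psi(h_K)-\Psi(h_{K'})-\Psi'(0)(h_K-h_{K'})\}.
$$

By (13), this is within the stated error.

By Taylor's formula and (13), the contaminated part contributes $\epsilon F\{q_\nu(h_K-h_{K'})\}+O(\epsilon\omega J(K))$. Lemma B.1(b) allows us to replace $h_K-h_{K'}$ by $\omega h_K$, with an error of the same order. ∎

The last lemma adapts the peeling argument of Kim and Pollard [13].

**Lemma B.4.** *Let $P$ be the average distribution of the pairs. Let $f_{z,K}(x,y)$ be indexed by $K\in[0,1]$ and by $z$ in a fixed bounded subset of $\mathbb R$ or $\mathbb R^2$. Suppose that $f_{z,0}=0$ and*

$$
|f_{z,K}-f_{z',K'}|\le C\{|z-z'|U_K+|U_K-U_{K'}|\}.
$$

*Then, for each fixed $\xi>0$,*

$$
\sup_{z,K}\big\{|(\mathbb P_n-P)f_{z,K}|-\xi J(K)\big\}=O_P(1/n).
$$

*Proof.* The subclass with $K\le k$ has envelope $CU_k$. For $K'\le K$, monotonicity gives $(U_K-U_{K'})^2\le U_K^2-U_{K'}^2$. Given a finitely supported probability measure $m$, divide $[0,k]$ into $\lceil s^{-2}\rceil$ intervals over which $\|U_K\|_{L^2(m)}^2$ has equal increments. Together with an $s$-net for $z$, this verifies the covering condition of Appendix A with $v=4$.

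For $j\ge0$, define $k_j$ by $m_2(k_j)=\min\{4^j/n,\,m_2(1)\}$, and put

$$
Z_j=n\sup_{z,\,K\le k_j}|(\mathbb P_n-P)f_{z,K}|.
$$

By (8), $EZ_j\le C2^j$. Thus $Y=\sum_j3^{-j}Z_j$ has bounded expectation. For $k_{j-1}<K\le k_j$ we have $nJ(K)\ge c4^j$. Therefore $n$ times the supremum in the lemma lies between zero and

$$
\max\Big\{Y,\ \sup_{j\ge1}(3^jY-c\xi4^j)\Big\}.
$$

This is a fixed, finite, increasing function of $Y$, so it is $O_P(1)$. ∎

### B.2 Proof of Theorem 2.1

We first record a consequence of Lemma B.1(a). If $J(K)\le\epsilon M(K)$, then $m_1^2\le m_2\le C\epsilon m_1$. For small $\epsilon$, it follows that

$$
J(K)\le\epsilon M(K)\quad\Longrightarrow\quad K\le C\epsilon. \tag{14}
$$

Let $P$ be as in (11). Since $\Delta(P)\le\epsilon$, Lemma B.2(b) shows that maximizers exist and lie in $\mathcal V\times[0,1]$. Compare a maximizer with $(\nu_0,0)$. The clean part loses at least $c\,d^2$, by Lemma B.2(a). The contaminated part gains at most $C\epsilon d$, because $\phi$ is Lipschitz and $F|h_K|\le Cd$. Hence every maximizer satisfies

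$$
|\nu-\nu_0|\le d\le C\epsilon. \tag{15}
$$

*Upper bound.* Let $(\nu,K)$ be a maximizer with $K>0$. For every $K'<K$, Lemma B.3, (12) and (15) give

$$
J(K)-J(K')\le\omega\{(\epsilon+C\epsilon^2)M(K)+C\epsilon J(K)\}.
$$

Taking $K'=0$ shows that $J(K)\le2\epsilon M(K)$ for small $\epsilon$. Substituting this bound on the right gives $\mathcal E(K)\le\epsilon+C\epsilon^2$.

*Lower bound.* Let $K>0$ satisfy $\mathcal E(K)\le\epsilon-C_1\epsilon^2$, where $C_1>0$ is to be chosen. Then $J(K)\le\epsilon M(K)$, and $K\le1$ by (14). Take $Q=Q^K$, and suppose that a maximizer $(\nu,K')$ has $K'<K$. Lemma B.3, (12) and (15) give

$$
L_P(\nu,K)-L_P(\nu,K')\ge\omega M(K)\{\epsilon-\mathcal E(K)-C\epsilon^2\},
$$

with $C$ independent of $C_1$. For $C_1>C$ the right side is positive, a contradiction. So $B_F(\epsilon)\ge K$. ∎

### B.3 Proof of Theorem 3.1

Let $\xi\in(0,\eta/8]$ be a small constant, to be fixed in part (iii). We then choose $\epsilon_0\le\xi$ small in terms of $\xi$.

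Let $P$ be the average distribution of the pairs, and let $P'$ be obtained from it by setting $K_0=0$. Then $P'$ has the form (11). The conditional distributions of $P$ and $P'$ at $x$ are within total variation distance $\lambda u_{K_0}(x)$. By (9),

$$
\Delta(\mathbb P_n)\le\epsilon+\lambda m_1(K_0)+o_P(1)\le C\sqrt{\epsilon_0}+o_P(1).
$$

By Lemma B.2, with probability tending to one a maximizer $(\widehat\nu,\widehat K)$ exists, and every maximizer has $d\le C\epsilon_0^{1/4}$. We work on this event. On it, $\widehat\nu\in\mathcal V$, $\widehat K=\widehat\beta_2\le1/2$ and $\widehat\beta_1\asymp\widehat\sigma\asymp1$.

By Lemma B.1, the functions $f_{\nu,K}=\phi(\nu,h_K(x),y)-\phi(\nu,0,y)$ satisfy the conditions of Lemma B.4. Moreover,

$$
|(P-P')f_{\nu,K}|\le CF(U_Ku_{K_0})\le C\{J(K)J(K_0)\}^{1/2}\le\tfrac13\xi J(K)+C\xi^{-1}J(K_0).
$$

Put $T(K)=\mathbb P_nf_{\widehat\nu,K}$ and $\widehat q=q_{\widehat\nu}$. The function $T$ vanishes at zero and is maximal at $\widehat K$. Combine the last display with Lemma B.4 and with Lemma B.3 at $K'=0$. For all $K\le1$ simultaneously, we obtain

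$$
|T(K)+J(K)-\epsilon F(\widehat qh_K)|\le\xi J(K)+R,\qquad |\widehat q-q_{\nu_0}|\le\xi\kappa, \tag{16}
$$

where $0\le R=C\xi^{-1}J(K_0)+O_P(1/n)$.

*(i)* Since $T(\widehat K)\ge0$, (12) and (16) give

$$
(1-\xi)J(\widehat K)\le(1+\xi)\epsilon M(\widehat K)+R.
$$

If $J(\widehat K)\le(1+\eta)\epsilon M(\widehat K)$, then $J(\widehat K)\le I_F((1+\eta)\epsilon)$. Otherwise $J(\widehat K)\le4R/\eta$, because $1-\xi-(1+\xi)/(1+\eta)\ge\eta/4$.

*(ii)* We may assume that $I_F((1-\eta)\epsilon)>0$. Choose $K_*$ with

$$
\tfrac12I_F((1-\eta)\epsilon)\le J(K_*)\le(1-\eta)\epsilon M(K_*),
$$

and take $Q_i=Q^{K_*}$ for all $i$. By (14), $K_*\le1$. Then (12) and (16) yield

$$
\tfrac12\eta\epsilon M(K_*)-R\ \le\ T(K_*)\ \le\ T(\widehat K)\ \le\ 2\epsilon M(\widehat K)+R.
$$

If $\eta\epsilon M(K_*)\le8R$, then $J(K_*)\le8R/\eta$. Otherwise $M(\widehat K)\ge\eta M(K_*)/8$. In this second case $J(\widehat K)\ge c\eta^2J(K_*)$. This follows from Lemma B.1(a) and (c) if $\widehat K<K_*$, and from the monotonicity of $m_2$ if $\widehat K\ge K_*$. In both cases,

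$$
J(\widehat K)\ge c\eta^2\{J(K_*)-8R/\eta\}.
$$

*(iii)* We first show that $\Gamma(\widehat K)$ is comparable with $J(\widehat K)$. Optimality gives $T(2\widehat K)\le T(\widehat K)\le2T(\widehat K)$. Since $u_{2K}\le2u_K$, Lemma B.1 gives

$$
J(2\widehat K)\le CJ(\widehat K),\qquad F|h_{2\widehat K}-2h_{\widehat K}|\le CJ(\widehat K).
$$

Applying (16) at $\widehat K$ and at $2\widehat K$, we get

$$
J(2\widehat K)-J(\widehat K)\ge\{1-C(\xi+\epsilon)\}J(\widehat K)-3R.
$$

Here $C$ does not depend on $\xi$. We fix $\xi$ so that the factor in braces is at least $1/2$. On the other hand, $|\rho'(s)|\le C|s|$, the Cauchy–Schwarz inequality and Lemma B.1(d) give

$$
J(2\widehat K)-J(\widehat K)\le C\{J(\widehat K)\Gamma(\widehat K)\}^{1/2}\le\tfrac14J(\widehat K)+C\,\Gamma(\widehat K).
$$

Therefore

$$
cJ(\widehat K)-CR\le\Gamma(\widehat K)\le CJ(\widehat K). \tag{17}
$$

Finally, apply Lemma B.4 to $a_K^2(u_K-z)^2-z^2$, with $z\in[0,1]$. For any fixed $\xi'>0$, the minimum in (6) differs from $\Gamma(\widehat K)$ by at most $\xi'J(\widehat K)+O_P(1/n)$. Taking $\xi'$ to be half the constant $c$ in (17) proves (iii). ∎

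### B.4 Proof of Theorem 4.1

We begin with formulas that also serve for Theorem 4.2. Since $K\partial_Ku_K=u_K(1-u_K)$, uniformly in $x$ and $0<K\le1$ we have

$$
h_K=u_K+O(m_1(K)),\qquad K\partial_Kh_K=u_K(1-u_K)+O(m_1(K)).
$$

Put $\psi(s)=s(1-s)\rho'(s)$. Then $KJ'(K)=F\psi(u_K)+O(m_1^2(K))$. For $F(t)=t^r$, this becomes

$$
KJ'(K)=rK^r\int_0^{1/K}\psi\Big(\frac1{1+t}\Big)t^{r-1}dt+O(m_1^2(K)). \tag{18}
$$

Note that $\psi(1/(1+t))=-t\,\frac d{dt}\rho(1/(1+t))$. For $r<2$, integration by parts therefore shows that the integral in (18) is $A_r+O(K^{2-r})$. Also, by the mean value theorem,

$$
\frac{KJ'(K)}{M(K)}\le\mathcal E(K)\le\frac{K\sup_{0<K'\le K}J'(K')}{M(K)}. \tag{19}
$$

By (14), only small values of $K$ enter $b_F(\epsilon)$ and $I_F(\epsilon)$ as $\epsilon\to0$.

*Maximum bias.* Let $r=1$ and $\Lambda=\log(1+1/K)$. Then $m_1=K\Lambda$, and (18) gives

$$
J'(K)=A_1+O(K\log^2K),\qquad A_1=\int_0^1\rho(s)s^{-2}\,ds=2\kappa\tau.
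$$

We have $u_K(x)>m_1$ exactly when $x<1/\Lambda-K$. Hence

$$
M(K)=\frac{2\kappa F(u_K-m_1)_+}{1-m_1}=\frac{2\kappa K}{1-K\Lambda}\Big\{\log\frac1{K\Lambda}-1+K\Lambda\Big\}.
$$

By (19),

$$
\frac\tau{\mathcal E(K)}=\log\frac1K-\log\log\frac1K-1+o(1)\qquad(K\to0).
$$

Inverting this relation gives $b_F(\epsilon)\asymp\epsilon e^{-\tau/\epsilon}$. Since $\tau/(\epsilon\pm C\epsilon^2)=\tau/\epsilon+O(1)$, Theorem 2.1 gives the same order for $B_F(\epsilon)$.

*Random concentrations.* The formulas above show that $J(K)\sim A_1K$ and $J(K)/M(K)\sim\tau/\log(1/K)$. Therefore

$$
I_F(\epsilon)=\exp\{-(\tau+o(1))/\epsilon\}. \tag{20}
$$

Also $J(K)\asymp m_2(K)=K/(1+K)$, so $R_n=O_P(1/N_n)$ in Theorem 3.1.

In case (i), (20) gives $N_nI_F((1+\eta)\epsilon_n)\to0$ for small $\eta$. Parts (i) and (iii) of Theorem 3.1 give the claims.

In case (ii), the neighborhoods (3) increase with $\epsilon$, so we may reduce $\epsilon_n$ to $t/\log N_n$ for some $t>\tau$. Then $N_nI_F((1-\eta)\epsilon_n)\to\infty$ for small $\eta$. Parts (ii) and (iii) of Theorem 3.1 give the claims.

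*Equally spaced concentrations.* Let $F_n$ be uniform on $\{1/n,\dots,1\}$, and let $F$ still denote the continuous uniform design. For any $f$, the difference $|F_nf-Ff|$ is at most $1/n$ times the total variation of $f$. Thus, for $K\le1$, replacing $F$ by $F_n$ changes $p_K$ and $h_K$ by $O(1/n)$. Since $h_K$ is monotone and bounded,

$$
|J_{F_n}(K)-J_F(K)|+|M_{F_n}(K)-M_F(K)|\le C/n\qquad(K\le1).
$$

Suppose that $J_{F_n}(K)\le\epsilon M_{F_n}(K)$, with $\epsilon$ small. Then either $J_F(K)\le(1+\eta)\epsilon M_F(K)$ or $J_F(K)\le C/(\eta n)$. Hence

$$
I_{F_n}(\epsilon)\le I_F((1+\eta)\epsilon)+C/(\eta n).
$$

The same inequality holds with $F$ and $F_n$ interchanged. The errors of order $1/n$ are absorbed in $R_n$, and $\eta$ is arbitrarily small. So the preceding argument applies. ∎

### B.5 Proof of Theorem 4.2

For $r<1$, we have $m_1(K)\asymp m_2(K)\asymp\min(K,1)^r$. Thus $\mathcal E\ge J/M\ge c$, and $b_F(\epsilon)=I_F(\epsilon)=0$ for small $\epsilon$. Theorems 2.1 and 3.1 give (i).

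For $r>1$, both $h_K/K$ and $\partial_Kh_K$ converge to $\chi$ as $K\to0$, and both are bounded in absolute value by $C/x$. Dominated convergence gives $M(K)\sim\kappa KF|\chi|$, where $F|\chi|=1$ for $r=2$. Moreover,

$$
J'(K)\sim\begin{cases}rA_rK^{r-1},&1<r<2,\\ 2\rho''(0)K\log(1/K),&r=2,\\ \rho''(0)K\,F\chi^2,&r>2.\end{cases}
$$

The first two cases follow from (18), since $m_1=O(K)$ and $\psi(s)=\rho''(0)s^2+O(s^3)$. The third follows by dominated convergence in $J'(K)=F\{\rho'(h_K)\partial_Kh_K\}$.

By (19), $\mathcal E(K)\sim J'(K)/(\kappa F|\chi|)$. Inverting this relation and applying Theorem 2.1 gives the stated biases.

Integrating $J'$, we find that $I_F(\epsilon)$ has order $\epsilon^{r/(r-1)}$, $\epsilon^2/\log(1/\epsilon)$ and $\epsilon^2$ in the three cases. Theorem 3.1 now gives the claims about the test. For the breakdown claim, first replace $\epsilon_n$ by $\min(\epsilon_n,\epsilon_0)$. ∎

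### B.6 Proof of Proposition 5.1

(i) Condition on the concentrations. The indicators in $S_k$ are independent. With probability $(1-\epsilon)^2$ both responses in a pair are clean, so under $H_0$ each indicator has mean at most $\pi_0$. For each $p\ge\pi_0$, the integrand of $E_k$ is therefore a non-negative supermartingale starting at one. The same is true of $E_k$, and Ville's inequality gives the claim.

(ii) Choose $k\to\infty$ with $k=o(nK_0^r)$. The ordered concentrations satisfy $x_{(k)}/K_0\to0$ and $x_{(n+1-k)}\to1$ in probability. So the difference between the clean means in the $j$-th pair tends to $\lambda$, uniformly for $j\le k$. Each indicator thus has conditional mean at least $(1-\epsilon)^2\Phi(\lambda/\sqrt2)-o_P(1)$.

By the assumption and Chebyshev's inequality, there is $\pi_1\in(\pi_0,1)$ such that $S_k\ge\pi_1k$ with probability tending to one. On this event, for $(\pi_0+\pi_1)/2\le p\le\pi_1$, the integrand of $E_k$ is at least

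$$
\exp\Big[k\Big\{p\log\frac p{\pi_0}+(1-p)\log\frac{1-p}{1-\pi_0}\Big\}\Big].
$$

This tends to infinity uniformly over such $p$. Hence $E_k\to\infty$ in probability.

(iii) We use the standard two-point argument; see, e.g., [3]. Let $f_{0,x}$ and $f_{1,x}$ be the clean densities at $x$ under the null and the alternative. Whenever $\lambda u_{K_0}(x)\le\epsilon$, the function $(1-\epsilon)\max(f_{0,x},f_{1,x})$ has integral at most one. Adding a multiple of $f_{0,x}$ makes it a probability density that belongs to both contamination neighborhoods.

Since $nK_0^r\to0$, we have $K_0/x_{(1)}\to0$ in probability. So, with probability tending to one, this construction applies at every $x_i$. The two resulting distributions of the sample have total variation distance tending to zero.

Without contamination, the Kullback–Leibler divergence between the two distributions of the sample is $n\lambda^2m_2(K_0)/2$. For $r<2$, this is $O(nK_0^r)$ and tends to zero. ∎

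## References

1. Basu, A., Harris, I. R., Hjort, N. L., and Jones, M. C. Robust and efficient estimation by minimising a density power divergence. *Biometrika* 85 (1998), 549–559.
2. Berrendero, J. R., and Zamar, R. H. Maximum bias curves for robust regression with non-elliptical regressors. *Ann. Statist.* 29 (2001), 224–251.
3. Chen, M., Gao, C., and Ren, Z. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46 (2018), 1932–1960.
4. Cox, D. R., and Stuart, A. Some quick sign tests for trend in location and dispersion. *Biometrika* 42 (1955), 80–95.
5. Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A., and Xie, D. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228 (2026).
6. Ghosh, A., and Basu, A. Robust estimation for independent non-homogeneous observations using density power divergence with applications to linear regression. *Electron. J. Stat.* 7 (2013), 2420–2456.
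7. He, X., Jurečková, J., Koenker, R., and Portnoy, S. Tail behavior of regression estimators and their breakdown points. *Econometrica* 58 (1990), 1195–1214.
8. He, X., Simpson, D. G., and Portnoy, S. L. Breakdown robustness of tests. *J. Amer. Statist. Assoc.* 85 (1990), 446–452.
9. Heritier, S., and Ronchetti, E. Robust bounded-influence tests in general parametric models. *J. Amer. Statist. Assoc.* 89 (1994), 897–904.
10. Jana, S., and Ghosh, A. Robust inference for non-linear regression models with applications in enzyme kinetics. arXiv:2409.15995 (2024).
11. Jana, S., Roy, S., Basu, A., and Ghosh, A. Asymptotic breakdown point analysis of the minimum density power divergence estimator under independent non-homogeneous setups. arXiv:2508.12426 (2025).
12. Ke, T., and Avella Medina, M. The threshold breakdown point. arXiv:2605.04317 (2026).
13. Kim, J., and Pollard, D. Cube root asymptotics. *Ann. Statist.* 18 (1990), 191–219.
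14. Martin, R. D., Yohai, V. J., and Zamar, R. H. Min-max bias robust regression. *Ann. Statist.* 17 (1989), 1608–1630.
15. Mizera, I., and Müller, C. H. Breakdown points and variation exponents of robust M-estimators in linear models. *Ann. Statist.* 27 (1999), 1164–1177.
16. Pollard, D. *Empirical Processes: Theory and Applications.* Institute of Mathematical Statistics, 1990.
17. Robbins, H. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41 (1970), 1397–1409.
18. van der Vaart, A. W., and Wellner, J. A. *Weak Convergence and Empirical Processes.* Springer, 1996.
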